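# CHANCE CONSTRAINED ELLIPTIC PDE SYSTEMS WITH AFFINE RANDOM COEFFICIENTS: SHARP LIMITS OF CONVEX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the feasible set of a chance constrained elliptic control problem can be from a convex set. The space dimension is two or three, the controls range over $L^2$, and the diffusion coefficient is smooth in space and affine in a random vector with an arbitrary density. Suppose that the state is constrained, with reliability level $\alpha$, at finitely many points where the logarithmic gradient of the coefficient is random. We prove that every control is the mean of $N$ feasible controls if $\alpha<1-1/N$, and that this fails if $\alpha>1-1/N$. Hence, at every level $\alpha<1$, the convex hull of the feasible set is the whole space. Moreover, every finite union of convex sets that covers the feasible set contains controls of arbitrarily small reliability. For linearly independent trigonometric modes, the point values of the states are dense in probability among all random variables, which yields an exact formula for the means of strictly feasible controls. For coefficients with one random parameter, and under a geometric condition, the first result extends to joint constraints on regions.

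**Mathematics Subject Classification.** 90C15, 90C26, 49J55, 35R60, 32E30.

*Keywords and phrases:* Chance constraints, elliptic PDE systems, random coefficients, convex outer approximation, approximation in probability, monodromy.

## 1. Introduction

Conductivities and permeabilities are seldom known exactly, and their uncertainty usually varies in space. If such a process is steered by a deterministic control, a bound on its state is commonly imposed with a prescribed probability. The result is a chance constrained PDE optimization problem (CCPDE). Lower bounds for its optimal value are easiest to compute when the feasible set is convex or has a tight convex outer approximation.

The known convexity results rest on Prékopa's theorem [16], which was carried over to infinite-dimensional decisions in [6]. In [7, 12] it is applied to joint state constraints with a deterministic differential operator (see [19] for recent computations). Convexity at sufficiently high reliability levels, called eventual convexity, is studied in Banach spaces in [14]. Geletu, Hoffmann, Schmidt and Li [8] consider pointwise constraints and construct smooth inner and outer approximations of CCPDE. Their outer approximation is convex if the density is log-concave and the state is jointly convex in the control and the noise. Their convexity analysis concerns spatially constant coefficients, and the case of a coefficient $\kappa(x,\xi)$ is left open in ([8], Rem. 3.7).

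A counterexample to convexity would not settle this case, since the feasible set might still be nearly convex, or convex for favourable distributions and high reliability levels. In this work, these possibilities are ruled out for the standard affine model with smooth modes and without control bounds. Assume that the constraint is imposed at finitely many points where $\nabla_x\log\kappa$ is random. Then, for every density, forcing term and state bound, *every control is the mean of $N$ feasible controls* as soon as $N(1-\alpha)>1$ (Thm. 5.2). The union bound shows that this threshold is optimal. Finite unions of convex sets do not give useful outer approximations either (Thm. 5.3). For linearly independent trigonometric modes, the union bound describes the means of strictly feasible controls exactly (Thm. 5.4). Control bounds are discussed in Remark 5.5. Constraints on regions are treated, under additional assumptions, in Theorem 5.6 and Section 6.

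For the space of *all* random variables, such statements are known. They go back to Day's theorem [4] that $L^p$, $0<p<1$, has a trivial dual, and they correspond to the inf-convolution formula for the value-at-risk in [5]. We use the same splitting of events. The difficulty is to realize it with deterministic controls. This is a question of ensemble controllability, where polynomial approximation gives positive results for one parameter [17]. In contrast, real-analytic linear ODE ensembles with two or more parameters are never $L^2$-controllable [2]. We approximate in probability instead, which allows any number of parameters. The proof combines the Liouville transformation and complex null vectors, both familiar from [18], with Runge's pole pushing. Its main observation is that the monodromy of $\kappa^{-1/2}$ produces indicator functions of events.

Section 2 states the problem. Section 3 computes the response of the PDE system to oscillating controls, and Section 4 proves the approximation theorems. Section 5 applies them to the feasible set. An example is given in Section 6, and Section 7 contains concluding remarks.

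## 2. Problem definition

Let $D\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open and convex. Let $\xi$ be a random vector in $\mathbb R^m$ with law $Pr$. Its support $\Omega$ serves as the sample space. The problem of [8] reads

$$
\begin{aligned}
(CCPDE)\qquad &\min_{u\in U}\ J(u):=E\big[\|y-y_d\|^2_{H_0^1(D)}\big]+\tfrac{\rho}{2}\|u\|^2_{L^2(D)}\\
&\text{s.t. }\ L_\xi y:=-\nabla\cdot(\kappa(x,\xi)\nabla y)=u+f_0(\cdot,\xi),\qquad y|_{\partial D}=0,\\
&\qquad p(u,x):=Pr\{y(u,x,\xi)\le y_c(x)\}\ge\alpha,\qquad x\in D_c,
\end{aligned}
$$

where $\rho>0$, $\alpha\in(0,1)$, and $U$ is either $L^2(D)$ or a box $\{u_a\le u\le u_b\}$. The following assumption holds throughout.

**Assumption 2.1.**

**A1** The vector $\xi$ has a Lebesgue density $\phi$.

**A2** With $\eta:=(1,\xi)$ and *modes* $k=(\kappa_0,\dots,\kappa_m)\in C^\infty(\overline D;\mathbb R^{m+1})$,
$$\kappa(x,\xi)=k(x)\cdot\eta,\qquad 0<\kappa_{min}\le\kappa\le\kappa_{max}\ \text{ on }\overline D\times\Omega .$$

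**A3** The set $D_c\subset\overline D$ is nonempty and compact, $y_c\in C(D_c)$, $y_d\in H^1_0(D)$ and $f_0\in L^2(\Omega;L^2(D))$.

The dot denotes the bilinear product, also for complex vectors. By A1,
$$\ell\cdot\eta\neq0\ \text{ a.s., for each }\ell\in\mathbb C^{m+1}\setminus\{0\}.\tag{2.1}$$

The operator $L_\xi:H^2(D)\cap H_0^1(D)\to L^2(D)$ is an isomorphism ([10], Thm. 3.2.1.2), and $H^2(D)\subset C(\overline D)$. Hence the response
$$z(v,x,\xi):=(L_\xi^{-1}v)(x)$$
is continuous on $L^2(D)\times\overline D\times\Omega$, and $y(u+v,x,\xi)=y(u,x,\xi)+z(v,x,\xi)$.

**Definition 2.2.** A point $x\in D$ is *nonseparable* if some partial derivative $\partial_ik(x)$ is not a multiple of $k(x)$. Equivalently, $\nabla_x\log\kappa(x,\cdot)$ is not a.s. constant.

If there is no such point, then $\kappa(x,\xi)=a(x)b(\xi)$ with $b$ affine. In that case the argument of ([8], Sect. 3.2) gives a convex feasible set for log-concave $\phi$, affine $f_0$ and $y_c\ge0$. For every other coefficient with real-analytic modes, almost every point of $D$ is nonseparable.

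For any real $\alpha$, define the feasible and the strictly feasible set, without control bounds, by
$$
\begin{aligned}
\mathcal P_\alpha&:=\{u\in L^2(D)\mid p(u,x)\ge\alpha,\ x\in D_c\},\\
\mathcal P^0_\alpha&:=\{u\in L^2(D)\mid Pr\{y(u,x,\xi)<y_c(x)\}>\alpha,\ x\in D_c\}.
\end{aligned}
$$
For an integer $N\geq2$ we write $\operatorname{mean}_N\mathcal P:=\{(u_1+\dots+u_N)/N\mid u_j\in\mathcal P\}$.

**Lemma 2.3.** *The inclusions*
$$\operatorname{mean}_N\mathcal P_\alpha\subset\mathcal P_{1-N(1-\alpha)},\qquad \operatorname{mean}_N\mathcal P^0_\alpha\subset\mathcal P^0_{1-N(1-\alpha)}\tag{2.2}$$
*hold. If $D_c$ meets $D$ and $\alpha>1-1/N$, then $\operatorname{mean}_N\mathcal P_\alpha\ne L^2(D)$.*

*Proof.* If the mean of $N$ states violates a bound, then one of these states does. The union bound gives (2.2). For $x\in D_c\cap D$, the strong maximum principle gives $z(1,x,\xi)>0$. Therefore $p(t,x)\to0$ for constant controls $t\to+\infty$, and $\mathcal P_\gamma\neq L^2(D)$ for all $\gamma>0$. ☐

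## 3. Properties of the PDE system

Let $L^0$ be the space of complex random variables on $\Omega$, with the metrizable topology of convergence in probability. Multiplication by a fixed random variable is continuous on $L^0$.

Fix $x_0\in D$ and an open ball $B$ centred at $x_0$ with $\overline B\subset D$. Let $X(x_0,B)$ be the set of all $f\in L^0$ for which there are $v_\nu\in C_c^\infty(B;\mathbb C)$ with
$$z(v_\nu,x_0,\cdot)\to f,\qquad \sup_{x\in\overline D\setminus B}|z(v_\nu,x,\cdot)|\to0\qquad\text{in probability.}\tag{3.1}$$
This is a closed subspace of $L^0$, and it is invariant under complex conjugation.

**Lemma 3.1.** *Let $e\in\mathbb C^n$ satisfy $e\cdot e=0$. Then*
$$\kappa(x_0,\cdot)^{-1/2}\,\big[(e\cdot\nabla)^j\kappa^{-1/2}\big](x_0,\cdot)\in X(x_0,B),\qquad j=0,1,2,\dots$$

*Proof.* With $q:=\kappa^{-1/2}\Delta\kappa^{1/2}$, we have $L_\xi(\kappa^{-1/2}w)=\kappa^{1/2}(-\Delta+q)w$. Choose $\chi\in C_c^\infty(B)$ equal to $1$ near $x_0$, and define
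$$b_{-1}=0,\qquad b_0=\chi\kappa^{-1/2},\qquad b_j=2i\,\theta\cdot\nabla b_{j-1}+(\theta\cdot\theta)(\Delta-q)b_{j-2}.\tag{3.2}$$
Each $b_j$ is supported in $B$ and is a polynomial in $\theta$. For $\theta\in\mathbb R^n\setminus\{0\}$ and $t\geq1$, put
$$v_t=\chi e^{it\theta\cdot(x-x_0)},\qquad y_{t,K}=\kappa^{-1/2}e^{it\theta\cdot(x-x_0)}\sum_{j=0}^K t^{-2-j}|\theta|^{-2-2j}b_j .$$
By (3.2), $L_\xi y_{t,K}-v_t=O(t^{-1-K})$ in $L^2(D)$, for each fixed $\xi$. Hence $z(v_t,\cdot,\xi)-y_{t,K}=O(t^{-1-K})$ in $C(\overline D)$. Since $K$ is arbitrary, the response is uniformly $O(t^{-K})$ outside $B$ for all $K$, and there is a full asymptotic expansion
$$z(v_t,x_0,\xi)\sim\sum_{j\ge0}t^{-2-j}|\theta|^{-2-2j}c_j(\theta,\xi),\qquad c_j:=(\kappa^{-1/2}b_j)|_{x=x_0}.$$

Suppose that $c_0(\theta,\cdot),\dots,c_{j-1}(\theta,\cdot)\in X(x_0,B)$. Subtract the corresponding terms, multiply by $t^{2+j}$ and let $t\to\infty$. Pointwise convergence implies convergence in probability, so a diagonal argument gives $c_j(\theta,\cdot)\in X(x_0,B)$.

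By induction, this holds for all $j$ and all real $\theta\ne0$. Consequently the coefficients of the polynomial $c_j$ belong to $X(x_0,B)$, and so does $c_j(e,\cdot)$. For $\theta=e$, the recursion (3.2) gives $b_j=(2i\,e\cdot\nabla)^jb_0$. ☐

For later use, set $g_0:=\kappa(x_0,\cdot)^{-1/2}$ and $X:=g_0^{-1}X(x_0,B)$. Consider the formal Taylor series $\hat k(\zeta):=\sum_j\zeta^j(e\cdot\nabla)^jk(x_0)/j!$. By the chain rule, Lemma 3.1 says that
$$X\ \text{ contains all coefficients of }\ g_0\left(\frac{\hat k(\zeta)\cdot\eta}{k(x_0)\cdot\eta}\right)^{-1/2}.\tag{3.3}$$

## 4. Approximation in probability

### 4.1. Continuation and monodromy

We repeatedly use the following consequence of the Hahn–Banach theorem and the identity theorem.

**(H)** If $G$ is a holomorphic map from a connected complex manifold into a Banach space, then the closed span of its values equals the closed span of its Taylor coefficients at any one point.

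For a closed subspace $Y\subset L^0$, let $\mathcal F(Y)$ be the family of events $S$ with $1_SY\subset Y$. It is stable under complements, finite intersections and monotone limits, so it is a $\sigma$-algebra. Approximation by simple functions shows that $fY\subset Y$ for every $\mathcal F(Y)$-measurable $f$.

A *branch* at a point $[\ell]\in\mathbb{CP}^m$ is a random variable $g$ such that $g^2\,(\ell\cdot\eta)$ is a nonzero constant. Let $M$ be a connected complex manifold and let $\Lambda:M\to\mathbb{CP}^m$ be holomorphic. Take $a\in M$, a branch $g$ at $\Lambda(a)$, and a holomorphic lift $\ell(\cdot)$ of $\Lambda$ to $\mathbb C^{m+1}\setminus\{0\}$ near $a$. Denote by $T(a,g)$ the closed span in $L^0$ of the Taylor coefficients at $a$ of
$$b\mapsto g\left(\frac{\ell(b)\cdot\eta}{\ell(a)\cdot\eta}\right)^{-1/2},\tag{4.1}$$
where the root equals $1$ at $b=a$. This space does not depend on the lift or on the local coordinates.

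**Lemma 4.1.** *Let $Y=T(a,g)$. Then the following statements hold.*

1. *For each $b\in M$ there is a branch $g'$ at $\Lambda(b)$ with $T(b,g')=Y$.*
2. *Let $O\subset\mathbb C$ be a domain, $\iota:O\to M$ a holomorphic map and $\ell(\zeta)$ a holomorphic lift of $\Lambda\circ\iota$. There are a Borel set $\Omega_0$ of probability one and countably many $\mathcal F(Y)$-measurable Borel functions $\sigma_\nu:\Omega_0\to\{\pm1\}$ with the following property. For $\xi\in\Omega_0$, all zeros of $\zeta\mapsto\ell(\zeta)\cdot\eta$ are simple, and the zero set is determined by the sequence $(\sigma_\nu(\xi))_\nu$.*

*Proof.* Let $\gamma:[0,1]\to M$ be a path and let $\ell_s$ be a continuous lift of $\Lambda\circ\gamma$. Call $\gamma$ *admissible* if, almost surely, $\ell_s\cdot\eta\ne0$ for all $s$. A branch at the initial point then has a unique continuation $g^{(s)}$ that is continuous in $s$ and keeps $(g^{(s)})^2(\ell_s\cdot\eta)$ constant. We claim that
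$$T(\gamma(s),g^{(s)})\ \text{ does not depend on } s.\tag{4.2}$$

The events $A_\varepsilon:=\{\min_s|\ell_s\cdot\eta|\ge\varepsilon|\eta|\}$ satisfy $Pr(A_\varepsilon)\to1$ as $\varepsilon\to0$. Fix $\varepsilon$ and $s_0$. The map (4.1) belonging to $(\gamma(s_0),g^{(s_0)})$ is holomorphic near $\gamma(s_0)$ with values in $L^\infty(A_\varepsilon)$. For $s$ near $s_0$, its value at $\gamma(s)$ is a nonzero scalar multiple of $g^{(s)}$ on $A_\varepsilon$. By (H), the closed span in $L^\infty(A_\varepsilon)$ of the Taylor coefficients belonging to $(\gamma(s),g^{(s)})$ is locally constant in $s$, hence constant. Letting $\varepsilon\to0$ proves (4.2).

1. Since $M$ is connected, it suffices to join two points of a small coordinate ball by an admissible path. The complex line through them meets the ball in a disc. Join them in this disc by a one-parameter family of circular arcs that are disjoint except for their endpoints. By (2.1), for almost every $\xi$ the function $\ell(\cdot)\cdot\eta$ is nonzero at the endpoints and has at most countably many zeros in the disc. It therefore has zeros on at most countably many arcs. By Fubini's theorem, almost every arc is admissible.

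2. Cover $O$ by countably many discs, on each of which some component $\ell_i$ has no zero. On such a disc, regard $\eta$ as a free vector in $\mathbb R^{m+1}$ and fix its components $\eta_j$, $j\neq i$. A multiple zero can occur only if $\eta_i$ is one of the countably many critical values of $-\sum_{j\ne i}\ell_j\eta_j/\ell_i$. The exceptional vectors thus form a $\sigma$-compact cone of Lebesgue measure zero. Its section $\{\eta_0=1\}$ is a null set in $\mathbb R^m$. By A1, all zeros are a.s. simple.

By the Fubini argument above, almost every small circle with a given centre yields an admissible path. Hence there are closed discs $O_\nu\subset O$, $\nu\in\mathbb N$, whose boundaries are admissible and whose interiors form a base of the topology of $O$. Let $n_\nu(\xi)$ be the number of zeros in $O_\nu$, and put $\sigma_\nu=(-1)^{n_\nu}$.

Take $b\in\iota(\partial O_\nu)$ and $g'$ as in 1. By the argument principle, continuation around $\partial O_\nu$ turns $g'$ into $\sigma_\nu g'$. Thus (4.2) gives
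$$Y=T(b,\sigma_\nu g')=\sigma_\nu Y,$$
and $\sigma_\nu$ is $\mathcal F(Y)$-measurable. Finally, suppose that $\zeta$ is a zero for $\xi$ but not for $\xi'$. Then some $O_\nu$ contains exactly one zero for $\xi$ and none for $\xi'$, so that $\sigma_\nu(\xi)\ne\sigma_\nu(\xi')$. ☐

### 4.2. Trigonometric modes

A trigonometric polynomial is a finite linear combination of functions $\exp(i\omega\cdot x)$, $\omega\in\mathbb R^n$.

**Theorem 4.2. [Density]** *If $\kappa_0,\dots,\kappa_m$ are linearly independent trigonometric polynomials, then $X(x_0,B)=L^0$ for all $x_0$ and $B$.*

*Proof.* Write $\kappa(x_0+x,\xi)=\sum_{\omega\in W}a_\omega(\xi)\exp(i\omega\cdot x)$, where $W$ is finite and each $a_\omega$ is a nonzero affine function. Choose orthonormal vectors $e',e''\in\mathbb R^n$ such that $\omega\mapsto\omega\cdot e'$ is injective on $W$, and put $e=e'+ie''$. Then $e\cdot e=0$, and
$$\Phi_\xi(\zeta):=\hat k(\zeta)\cdot\eta=\sum_{\omega\in W}a_\omega(\xi)\exp(i(\omega\cdot e)\zeta)$$
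is an exponential sum with distinct exponents.

Dividing out the common zeros of the components, write $\hat k=c\,\ell$. Here $c$ is a scalar entire function with $c(0)\neq0$, and $\ell:\mathbb C\to\mathbb C^{m+1}\setminus\{0\}$ is entire. Apply Lemma 4.1 with $M=O=\mathbb C$, $\Lambda=[\ell]$ and $Y=T(0,g_0)$. By (3.3), $Y\subset X$. By (2.1), we may assume that no $a_\omega$ vanishes on $\Omega_0$.

Let $\xi,\xi'\in\Omega_0$ have the same signs $\sigma_\nu$. Then $\Phi_\xi$ and $\Phi_{\xi'}$ have the same zeros with the same multiplicities. Hadamard's factorization theorem gives $\Phi_\xi(\zeta)=Ce^{\lambda\zeta}\Phi_{\xi'}(\zeta)$. The finite set of exponents is then invariant under translation by $\lambda$, so $\lambda=0$. Hence $\kappa(\cdot,\xi)=C\kappa(\cdot,\xi')$. Linear independence gives $(1,\xi)=C(1,\xi')$, that is, $\xi=\xi'$.

Thus $(\sigma_\nu)_\nu$ is an injective Borel map on $\Omega_0$. Such a map takes Borel sets to Borel sets ([13], Thm. 15.1), so the $\sigma_\nu$ generate the Borel $\sigma$-algebra of $\Omega_0$. Therefore $\mathcal F(Y)$ contains all events, and $X\supset Y\supset g_0L^0=L^0$. ☐

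### 4.3. Smooth modes

For smooth modes the series $\hat k$ may diverge, and a manifold for the continuation has to be constructed. We use the following facts on analytic subsets of a complex ball [3, 11].

(a) The common zero set of any family of holomorphic functions is analytic. Locally, it is defined by finitely many members of the family.

(b) The regular points of an irreducible analytic set form a connected dense manifold. The singular points form an analytic set of lower dimension.

(c) If a holomorphic germ vanishes on the common zeros of finitely many germs, then one of its powers lies in the ideal they generate.

(d) Every analytic subset of a ball is the common zero set of functions that are holomorphic on the whole ball.

For a subspace $Y\subset L^0$ and an event $A$, let $Y_A$ consist of all $f\in L^0$ such that $1_Af$ lies in the closure of $1_AY$. This is a closed subspace, and membership depends only on $f|_A$. For $A'\subset A$ we have $Y\subset Y_A\subset Y_{A'}=(Y_A)_{A'}$.

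**Theorem 4.3. [Splitting]** *Let $x_0$ be nonseparable and let $\delta>0$. There are an event $A$ with $Pr(A)>1-\delta$ and a $\sigma$-algebra $\mathcal F$ on which $Pr$ has no atoms such that*
$$f/\kappa(x_0,\cdot)\in X(x_0,B)_A\qquad\text{for every $\mathcal F$-measurable } f .$$

*Proof.* Choose orthonormal $e',e''\in\mathbb R^n$ such that $(e'\cdot\nabla)k(x_0)$ is not a multiple of $k(x_0)$, and put $e=e'+ie''$. Then $\hat k(0)$ and $\hat k'(0)$ are linearly independent over $\mathbb C$. We have to show that $fg_0\in X_A$.

*Step 1: local analytic sets.* For a unit vector $\ell\in\mathbb C^{m+1}$ and $r>0$, put
$$Q:=\{w\in\ell^\perp\mid |w|<2r\},\qquad E_{\ell,r}:=\{|\ell\cdot\eta|\ge4r|\eta|\},$$
where $\ell^\perp$ is the Hermitian complement. We identify $w\in Q$ with $[\ell+w]\in\mathbb{CP}^m$. By (2.1) and the compactness of the unit sphere,
$$\inf_{|\ell|=1}Pr(E_{\ell,r})\to1\qquad(r\to0).\tag{4.3}$$

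Let $A'\subset E_{\ell,r}$ and let $g$ be a branch at $[\ell]$. The map
$$G:Q\to L^\infty(A'),\qquad G(w)=g\Big(1+\frac{w\cdot\eta}{\ell\cdot\eta}\Big)^{-1/2},$$
is holomorphic. The elements of $X_{A'}$ that are bounded on $A'$ form a closed subspace of $L^\infty(A')$. Hence
$$Z:=\{w\in Q\mid G(w)\in X_{A'}\}$$
is the common zero set of the functions $\lambda\circ G$, where $\lambda$ runs through the annihilator of this subspace. By (a), $Z$ is analytic.

For a germ $\Gamma$ of a complex submanifold of $\mathbb{CP}^m$ and a branch $g'$ at its base point, define $T(\Gamma,g')$ by means of the inclusion map. Call $(\Gamma,g')$ *good on* $A'$ if
$$g_0\in T(\Gamma,g')_{A'}\subset X_{A'} .$$

Let $Z'$ be an irreducible component of $Z$, and put $Y':=(\operatorname{span}G(Z'))_{A'}\subset X_{A'}$. Let $\Gamma$ be the germ of $Z'$ at a regular point $w$, and let $g'$ be a branch that equals $G(w)$ on $A'$. By (b) and (H), $T(\Gamma,g')_{A'}=Y'$. Consequently,
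$$g_0\in Y'\quad\Longrightarrow\quad\text{there is a good pair of dimension }\dim Z'\text{ on }A'.\tag{4.4}$$

*Step 2: good pairs of positive dimension exist.* Apply Step 1 with $\ell=k(x_0)/|k(x_0)|$, $g=g_0$ and $A'=E_{\ell,r}$. Dividing $\hat k$ by its component along $\ell$ gives a formal series $\ell+w(\zeta)$, where $w$ has coefficients in $\ell^\perp$, $w(0)=0$ and $w'(0)\ne0$.

The formal series $G(w(\zeta))$ is the series in (3.3) multiplied by a scalar series. Hence all its coefficients lie in $X_{A'}$. It follows that $0\in Z$ and that $(\lambda\circ G)(w(\zeta))=0$ for every annihilating $\lambda$.

If $0$ were isolated in $Z$, then, by (a) and (c), a power of each coordinate on $Q$ would lie in the ideal generated by the germs $\lambda\circ G$. Substitution would give $w(\zeta)=0$, a contradiction. Thus some component $Z'$ through $0$ has positive dimension. Since $G(0)=g_0$, (4.4) applies to it.

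*Step 3: continuation of a pair of maximal dimension.* For $t\in(0,1)$, let $d(t)$ be the largest dimension of a pair that is good on some event of probability greater than $1-t$. By Step 2 and (4.3), $1\le d(t)\le m$. The function $d(\cdot)$ is nondecreasing and integer-valued, so it is constant near $0$. After decreasing $\delta$, we have $d(\delta)=d(2\delta)=:d$.

Fix a $d$-dimensional pair $(\Gamma_*,g_*)$ that is good on an event $A$ with $Pr(A)>1-\delta$, and put $Y=T(\Gamma_*,g_*)$. The germs of $d$-dimensional complex submanifolds of $\mathbb{CP}^m$ form a complex manifold, with charts given by their representatives. Let $M$ be the connected component of $\Gamma_*$, and let $\Lambda$ assign to a germ its base point. By (4.3), fix $r$ such that $Pr(E_{\ell,r})>1-\delta$ for all unit vectors $\ell$. We claim:

(∗) *If $|\ell|=1$ and $[\ell]\in\Lambda(M)$, then there is an irreducible $d$-dimensional analytic set $Z'\subset Q$ through $0$ whose germs at regular points all belong to $M$.*

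Indeed, let $\Gamma\in M$ have base point $[\ell]$. By Lemma 4.1, $T(\Gamma,g)=Y$ for some branch $g$. Apply Step 1 with $A'=A\cap E_{\ell,r}$, so that $Pr(A')>1-2\delta$. Since $Y\subset X_{A'}$, (H) shows that a small connected representative of $\Gamma$ lies in $Z$. It therefore lies in one irreducible component $Z'$.

Then $Y\subset Y'$, and so $g_0\in Y_A\subset Y'$. By (4.4), $\dim Z'\le d(2\delta)=d$. Hence $\dim Z'=d$, and the representative of $\Gamma$ shares a nonempty open set with the regular part of $Z'$. That part is connected, which proves (∗).

*Step 4: $\mathcal F:=\mathcal F(Y)$ has no atoms.* Suppose that $S$ is an atom. Consider any holomorphic disc in $M$, with a lift $\ell(\zeta)$. The signs of Lemma 4.1 are a.s. constant on $S$, and hence so is the zero set of $\ell(\cdot)\cdot\eta$. By (2.1), this zero set is empty.

Let $\mu$ be the normalized Lebesgue measure on a bounded subset of $S\cap\{\phi>0\}$ of positive measure, and put
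$$H(\ell):=-\int\log|\ell\cdot\eta|\,\mathrm d\mu(\xi),\qquad \ell\neq0 .$$
We have $\mu\{|\ell\cdot\eta|<s\}\le Cs$ uniformly for $|\ell|=1$. By uniform integrability, $H$ is finite and continuous. Therefore $\Psi([\ell]):=H(\ell)+\log|\ell|$ is a continuous, bounded function on $\mathbb{CP}^m$.

Take $\ell$ and $Z'$ as in (∗). On each holomorphic disc in the regular part of $Z'$, the function $\log|(\ell+w)\cdot\eta|$ is harmonic for $\mu$-almost every $\xi$, because there are no zeros. By Fubini's theorem and the mean value property, $w\mapsto H(\ell+w)$ is pluriharmonic on that regular part.

By (d), choose a holomorphic function $\vartheta$ on $Q$ that vanishes at the singular points of $Z'$ but not identically on $Z'$. For $\varepsilon>0$, the function
$$H(\ell+w)+\varepsilon\big(\log|\vartheta(w)|+|w|^2\big)$$
is upper semicontinuous on $Z'$ and strictly plurisubharmonic where $\vartheta\ne0$. Its maximum over the compact set $Z'\cap\{|w|\le r\}$ is thus attained where $|w|=r$. Let $\varepsilon\to0$ and use that $\{\vartheta\ne0\}$ is dense in $Z'$. This gives a point $w\in Z'$ with $|w|=r$ and $H(\ell+w)\ge H(\ell)$. Hence
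$$\Psi([\ell+w])\ge\Psi([\ell])+\tfrac12\log(1+r^2).$$
The point $[\ell+w]$ lies in the closure of $\Lambda(M)$, and $r$ does not depend on $\ell$. It follows that $\sup_{\Lambda(M)}\Psi\ge\sup_{\Lambda(M)}\Psi+\frac12\log(1+r^2)$, which is impossible. So $\mathcal F$ has no atoms.

Finally, let $f$ be $\mathcal F$-measurable. Then $fY\subset Y$, and hence $fg_0\in fY_A\subset Y_A\subset X_A$. ☐

## 5. The feasible set and its convex approximations

### 5.1. Finitely many constraint points

Let $D_c\subset D$ be finite. Put $\mathbf z(u):=(z(u,x,\cdot))_{x\in D_c}$, and let $V$ be the closure in probability of $\mathbf z(L^2(D))$. Real test functions give a dense subset of $V$. Choose disjoint balls $B_x$ around the points $x\in D_c$. By the second limit in (3.1), controls for different points can be added. Thus
$$f_x\in X(x,B_x)\ \text{ real for all }x\in D_c\quad\Longrightarrow\quad(f_x)_{x\in D_c}\in V.\tag{5.1}$$
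In particular, $h:=(1/\kappa(x,\cdot))_{x\in D_c}\in V$, by Lemma 3.1 with $j=0$. Recall also that, for convergence in probability, $f\mapsto Pr\{f<0\}$ is lower semicontinuous and $f\mapsto Pr\{f\le0\}$ is upper semicontinuous.

**Lemma 5.1.** *Let all points of $D_c$ be nonseparable, $N\ge2$ and $\delta>0$. There are $F_1,\dots,F_N\in V$ with $\sum_jF_j=h$ and*
$$Pr\{|F_{j,x}|>\delta\}\le 1/N+\delta,\qquad j=1,\dots,N,\quad x\in D_c.$$

*Proof.* Fix $x\in D_c$ and apply Theorem 4.3 with $\delta/2$. Since $\mathcal F$ has no atoms, it contains a partition $S_1,\dots,S_N$ of $\Omega$ into events of probability $1/N$. Choose real $f_{j,\nu}\in X(x,B_x)$ that converge to $1_{S_j}h_x$ in probability on $A$. The variables
$$f_{j,\nu}+\frac1N\Big(h_x-\sum_if_{i,\nu}\Big)\in X(x,B_x)$$
have the same limits on $A$, and their sum is $h_x$. Take them as $F_{j,x}$ for large $\nu$, and apply (5.1). ☐

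**Theorem 5.2. [Convex hull]** *Let $D_c$ be a finite set of nonseparable points and let $N\ge2$.*

1. *If $\alpha<1-1/N$, there are $v_1,\dots,v_N\in C_c^\infty(D)$ such that*
$$\sum_jv_j=0,\qquad Pr\{z(v_j,x,\xi)<0\}>\alpha\quad\text{for all } j \text{ and } x\in D_c.\tag{5.2}$$
*For every $u\in L^2(D)$ and all sufficiently large $t$, the controls $u+tv_j$ belong to $\mathcal P^0_\alpha$. In particular, $\operatorname{mean}_N\mathcal P_\alpha=L^2(D)$.*
2. *If $\alpha>1-1/N$, then $\operatorname{mean}_N\mathcal P_\alpha\ne L^2(D)$.*

*Consequently, $\mathcal P_\alpha\neq\operatorname{conv}\mathcal P_\alpha=L^2(D)$ for every $\alpha\in(0,1)$.*

*Proof.*

1. Apply Lemma 5.1 with $\delta<\min\{1-1/N-\alpha,\ 1/(N\kappa_{max})\}$. The vectors $NF_j-h\in V$ have sum zero, and each of their components is negative with probability greater than $\alpha$. Approximate them by responses $\mathbf z(v_{j,\nu})$ of test functions. Subtracting $\frac1N\sum_iv_{i,\nu}$ from each $v_{j,\nu}$ does not change the limits. By lower semicontinuity, (5.2) holds for large $\nu$. On the event $\{z(v_j,x,\xi)<0\}$ we have $y(u+tv_j,x,\xi)\to-\infty$ as $t\to\infty$. Fatou's lemma gives the claim.

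2. This is contained in Lemma 2.3. ☐

**Theorem 5.3. [Finite unions]** *Let $D_c$ be a finite set of nonseparable points and let $\alpha,\beta\in(0,1)$. If finitely many convex sets $C_i\subset L^2(D)$ cover $\mathcal P_\alpha$, then one of them contains a control $u$ with $p(u,x)<\beta$ for all $x\in D_c$.*

*Proof.* Put $s_x:=y(0,x,\cdot)-y_c(x)$. The set
$$\mathcal O:=\{f\in V\mid Pr\{s_x+f_x<0\}>\alpha,\ x\in D_c\}$$
is open in $V$, and it contains $-th$ for large $t$. The responses that lie in $\mathcal O$ are dense in $\mathcal O$, and they belong to controls in $\mathcal P_\alpha$. Hence the closed convex sets $K_i:=\overline{\mathbf z(C_i)}$ cover $\mathcal O$. A finite union of nowhere dense sets is nowhere dense, so some $K_i$ has an interior point $f$ relative to $V$.

Fix $t>0$. In Lemma 5.1, choose first $N$ large and then $\delta$ small. The vectors $NtF_j$ are then so close to $0$ in probability that $f+NtF_j\in K_i$ for all $j$. By convexity, their mean $f+th$ lies in $K_i$.

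For large $t$ we have $Pr\{s_x+f_x+th_x\le0\}<\beta$ for all $x\in D_c$. Approximate $f+th$ by responses of controls in $C_i$, and use upper semicontinuity. ☐

The feasible controls of a convex formulation with finitely many binary variables form a finite union of convex sets. In the setting of Theorem 5.3, no such formulation can accept all controls of reliability $0.999$ and reject all controls of reliability below $0.001$.

**Theorem 5.4. [Exact formula]** *Let $\kappa_0,\dots,\kappa_m$ be linearly independent trigonometric polynomials, and let $D_c\subset D$ be any finite set. Then, for all $\alpha\in(0,1)$ and $N\ge2$,*
$$\operatorname{mean}_N\mathcal P^0_\alpha=\mathcal P^0_{1-N(1-\alpha)} .$$

*Proof.* One inclusion is (2.2). Let $u$ belong to the right-hand side, and put $s_x:=y(u,x,\cdot)-y_c(x)$. The event $\{s_x\ge0\}$ has probability less than $N(1-\alpha)$. Split it into $N$ events $S_{x,j}$ of equal probability, and define
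$$
s_{x,j}:=\begin{cases}s_x&\text{on }\{s_x<0\},\\ Ns_x+N-1&\text{on }S_{x,j},\\ -1&\text{elsewhere.}\end{cases}
$$
The mean of these variables over $j$ is $s_x$, and $Pr\{s_{x,j}<0\}>\alpha$. By Theorem 4.2 and (5.1), $(s_{x,j}-s_x)_{x\in D_c}\in V$. As in Theorem 5.2, approximate these vectors by responses of controls $v_j$ with sum zero. For sufficiently good approximations, $u+v_j\in\mathcal P_\alpha^0$. ☐

**Remark 5.5 (Control bounds).** Let $D_c$ be as in Theorem 5.2, and choose $N$ with $\alpha<1-1/N$.

(i) Let $\hat u$ minimize $J$ over $L^2(D)$, without the state constraint. Fix $t$ such that all controls $\hat u+tv_j$ are feasible. If the box $U$ is wide enough to contain these $N$ controls, then every convex superset of $\mathcal P_\alpha\cap U$ contains $\hat u$. Minimizing $J$ over a convex outer approximation then gives the same result as deleting the chance constraint. The smooth outer sets $\mathcal S(\tau)$ of [8] decrease to $\mathcal P_\alpha\cap U$ as $\tau\searrow0$ ([8], Prop. 5.6). So, if $\hat u$ is infeasible, they are nonconvex for all small $\tau$, whichever admissible smoothing function is used.

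(ii) Let $f_0=0$ and $y_c=0$, and let $U$ be any box with $u_a\le-c<c\le u_b$ for some $c>0$. The strict inequalities in (5.2) persist if a small constant $\gamma>0$ is added to all $v_j$. After scaling, the controls $v_j+\gamma$ lie in $\mathcal P_\alpha\cap U$. Their mean is a positive constant, which has reliability zero. Thus eventual convexity fails even in a fixed box.

### 5.2. Joint constraints on a region

For one random parameter in the coefficient, a different argument applies to sets $D_c$ with interior points. It uses the values of $\kappa_1/\kappa_0$, whose spectral meaning is known from the analysis of preconditioners [15].

**Theorem 5.6.** *Let $\kappa=\kappa_0+\xi_1\kappa_1$ with $\kappa_0>0$ on $\overline D$. Let $D_c\subset D$ be compact with $D\setminus D_c$ connected. Assume that $R:=\kappa_1/\kappa_0$ takes, somewhere in $D$, a value outside $[\min_{D_c}R,\max_{D_c}R]$. If $\alpha<1-1/N$, then every $u\in L^2(D)$ is the mean of $N$ controls $u_j$ that satisfy the joint constraint*
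$$Pr\{y(u_j,x,\xi)<y_c(x)\ \text{ for all }x\in D_c\}>\alpha .$$

*Proof.* After changing the signs of $\kappa_1$ and $\xi_1$ if necessary, $\sup_DR>\max_{D_c}R$. Let $I$ be the smallest closed interval that contains $0$ and the support of $\xi_1$. By A2, $I$ is compact, and $\kappa_0+t\kappa_1$ is uniformly positive for $t\in I$. Write $L_t$ and $z(v,x,t)$ for the corresponding operator and response.

We show that every $\psi\in C(I)$ is a uniform limit of responses on $D_c\times I$. Let $\mu$ be a finite signed measure on $D_c\times I$ that annihilates all responses. By the Hahn–Banach theorem, it suffices to show that its marginal on $I$ vanishes. For $s\in\mathbb C\setminus I$, define $W_s\in L^2(D;\mathbb C)$ by
$$\int_DW_s\,v\,\mathrm dx=\int\frac{z(v,x,t)}{t-s}\,\mathrm d\mu(x,t).$$
It depends holomorphically on $s$. Since $L_s\chi=L_t\chi+(t-s)\nabla\cdot(\kappa_1\nabla\chi)$ and $\mu$ annihilates responses,
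$$\int_DW_s\,L_s\chi\,\mathrm dx=\int\frac{\chi(x)}{t-s}\,\mathrm d\mu(x,t),\qquad\chi\in C_c^\infty(D).\tag{5.3}$$

Let $\omega\in C^\infty(\overline D)$ vanish near $D_c$. The energy estimate and interior regularity give $|z(\omega v,x,t)|\le C\|v\|_{H^{-1}(D)}$ on $D_c\times I$. Hence $\omega W_s\in H^1_0(D)$. By (5.3), $W_s$ is a weak solution of $L_sW_s=0$ in $D\setminus D_c$.

Choose a nondegenerate compact interval $I'\subset(\max_{D_c}R,\sup_DR)\setminus\{0\}$ and a ball $B'\subset\{x\in D\mid R(x)>\max I'\}$. For $\lambda\in I'$ and $s=-1/\lambda$, the coefficient $\kappa_0+s\kappa_1=s\kappa_0(R-\lambda)$ has a zero in $D$, so $s\notin I$. Test the equation with $\omega_\varepsilon W_s$, where $\omega_\varepsilon:=\min\{(R-\lambda)^+/\varepsilon,1\}$. This gives
$$\int_{\{R>\lambda\}}\kappa_0(R-\lambda)\,\omega_\varepsilon|\nabla W_s|^2\,\mathrm dx\le C\int_{\{0<R-\lambda<\varepsilon\}}|W_s||\nabla W_s|\,\mathrm dx\to0\qquad(\varepsilon\to0).$$
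Thus $\nabla W_s=0$ on $B'$ for these $s$. By holomorphy, the same holds for all $s\in\mathbb C\setminus I$.

For nonreal $s$, the coefficient has no zero on $\overline D$. Then $W_s$ is smooth in $D\setminus D_c$ and satisfies $|\Delta W_s|\le C|\nabla W_s|$ there. A solution of this inequality that is constant on a ball is constant on the whole connected open set [1]. Hence $W_s$ is constant in $D\setminus D_c$.

Now take $\chi=1$ near $D_c$ in (5.3). Then $L_s\chi$ is the divergence of a field with compact support in $D\setminus D_c$, so the left-hand side is zero. The Cauchy transform of the marginal of $\mu$ therefore vanishes off the real axis, and the marginal is zero.

Finally, by A1 there is a continuous partition of unity $\psi_1,\dots,\psi_N$ on $I$ with $Pr\{\psi_j(\xi_1)=0\}>\alpha$. Approximate each $N\psi_j-1$ within $1/4$ by a response, and subtract the mean of the $N$ controls. The resulting $v_j$ have sum zero, and $z(v_j,\cdot,\xi_1)\le-1/2$ on $D_c$ whenever $\psi_j(\xi_1)=0$. Take $u_j=u+tv_j$ with $t$ large. ☐

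## 6. An example

This section shows that a constant bound on a whole region does not prevent the loss of reliability when there are several random parameters. We take the geometry, distribution, bound and level from ([8], Sect. 6). Thus $D=(0,2)^2$, $D_c=[0,1]^2$, $y_c\equiv c=0.15$, $\alpha=0.95$, and $\xi_1,\dots,\xi_6$ are independent and Beta(2,2)-distributed. We drop the control bounds and set
$$f_0=0,\qquad\kappa(x,\xi)=1+\sigma\sum_{j=1}^6\xi_j\sin(2\pi jx_1),\qquad 0<\sigma<1/6 .$$

**Proposition 6.1.** *For every such $\sigma$, there are $21$ controls $u_j$ with*
$$Pr\{y(u_j,x,\xi)<c\ \text{ for all } x\in\overline D\}>0.95$$
*whose mean violates the bound at $x_0=(\frac12,\frac12)$ for every $\xi\in\Omega$.*

*Proof.* The point $x_0$ is nonseparable, $\kappa(x_0,\cdot)=1$, and $0.95<1-1/21$. Take $v_1,\dots,v_{21}$ from (5.2) for the single point $x_0$. Choose a constant $\gamma>0$ so small that $Pr\{z(v_j+\gamma,x_0,\xi)<0\}>0.95$ for all $j$. After multiplying $v_j$ and $\gamma$ by a common small factor, also $|z(v_j+\gamma,\cdot,\cdot)|\le c/2$ on $\overline D\times\Omega$.

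Let $\psi$ be a test function on the unit disc with $0\le\psi\le\psi(0)=c$. Put $\psi_\varepsilon(x)=\psi((x-x_0)/\varepsilon)$ and
$$u_j:=-\Delta\psi_\varepsilon+v_j+\gamma .$$
The error $w_\varepsilon:=z(-\Delta\psi_\varepsilon,\cdot,\xi)-\psi_\varepsilon$ solves $L_\xi w_\varepsilon=\nabla\cdot((\kappa-1)\nabla\psi_\varepsilon)$ with zero boundary values. The field $(\kappa-1)\nabla\psi_\varepsilon$ is uniformly bounded, and its support has area $O(\varepsilon^2)$. By ([9], Thm. 8.16),
$$\|w_\varepsilon\|_\infty\le C\|(\kappa-1)\nabla\psi_\varepsilon\|_{L^4(D)}\to0\qquad\text{uniformly in }\xi.$$

Suppose that $z(v_j+\gamma,x_0,\xi)<0$. By continuity, for small $\varepsilon$ the state $\psi_\varepsilon+w_\varepsilon+z(v_j+\gamma,\cdot,\xi)$ is below $c$ on the support of $\psi_\varepsilon$. Elsewhere it is at most $c/2+\|w_\varepsilon\|_\infty$. Fatou's lemma gives the first assertion for small $\varepsilon$.

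The state of the mean control at $x_0$ is $c+w_\varepsilon(x_0)+\gamma z(1,x_0,\xi)$. Since $z(1,x_0,\cdot)$ has a positive minimum on $\Omega=[0,1]^6$, this exceeds $c$ for all $\xi$ when $\varepsilon$ is small. ☐

By (2.2), the mean of at most $19$ feasible controls has reliability at least $0.05$. The number $21$ is therefore optimal up to one, however small the amplitude $\sigma$ is.

## 7. Conclusions

For smooth affine coefficients, the convex outer approximation of [8] does not extend to constraints at nonseparable points, even approximately. With finitely many such points and no control bounds, the convex hull of the feasible set is the whole control space, for every density and every reliability level below one. The number of feasible controls that have to be averaged is the one dictated by the union bound, apart from the borderline case $\alpha=1-1/N$. Lower bounds for the optimal value must therefore use more than convex supersets of $\mathcal P_\alpha$, for instance tight control bounds or the structure of the objective function.

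The controls constructed here are oscillatory, and their size is not estimated. It remains open how wide a box must be for the effect to appear with given nonhomogeneous data. We have also not determined the convex hull for lognormal coefficients, or for constraints on a region when the coefficient contains several random parameters.
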